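# PENALIZED MINIMUM DISTANCE REGRESSION AND THE PRICE OF AN UNKNOWN NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^1$ selection among nested models in fixed design regression when the error distribution is unknown. Suppose that the errors are independent and symmetric, or that they are i.i.d. and centered and the models are closed under adding constants. We show that the only obstacle to adaptation is then the ability of the models to interpolate noise. Up to constants and the usual estimation term, a minimum distance estimate with a residual-based penalty attains every oracle inequality that holds uniformly over these error classes. For such i.i.d. errors the price is zero if the largest model is convex and has complexity at most $n/4$. For sparse vectors it is the estimation term of the largest model. A second estimate needs only independent centered errors. It pays an additional term $\|g_0\|_\infty V_k/n$, where $V_k$ is the complexity of the model, and this term cannot be removed in general.

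## 1. INTRODUCTION

Hengartner and Wegkamp (2001) carried the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001) over to regression. Bunea and Wegkamp (2003) added a penalty in order to choose among nested models $\mathcal G_1\subset\mathcal G_2\subset\cdots$. For independent symmetric errors they obtained, apart from a term involving the fourth moment, an inequality of the form

$$\mathbb E\|\hat g-g_0\|_n\le C\inf_k\Big\{\inf_{g\in\mathcal G_k}\|g-g_0\|_n+\sigma\sqrt{V_k/n}\Big\}.\tag{1.1}$$

Here $\|\cdot\|_n$ is the empirical $L^1$ norm and $V_k$ is a combinatorial measure of the size of $\mathcal G_k$.

The estimate for a single model does not involve the noise level $\sigma$, but the penalty does. Bunea and Wegkamp suggest plugging in an estimate of $\sigma^2$ that is accurate within a factor of two. No such estimate exists in general. A rough regression function can imitate noise, cf. Wang, Brown, Cai and Levine (2008), and the variance may be carried by events that do not occur in the sample, cf. Bahadur and Savage (1956). This leaves open for which models (1.1) can be had without knowing $\sigma$, and what replaces it for the others.

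Data-driven procedures are known under additional structure. Baraud, Giraud and Huet (2009) treat linear models with homoscedastic Gaussian errors, and Arlot (2009) treats histograms in heteroscedastic regression. The $\rho$-estimators of Baraud, Birgé and Sart (2017) use a model for the error density. Data splitting, as in Wegkamp (2003), compares estimates built on part of the sample. Closest to our setting, Baraud and Maillard (2025) prove $L^1$ oracle inequalities for a given class under heteroscedastic, heavy-tailed errors. Their estimate is studied further by Baraud (2026) and Li, Han and Jun (2026). To our knowledge, the cost of an unknown noise level has not been determined for general sequences of models.

We determine it for independent symmetric errors, and for i.i.d. centered errors when the models are closed under adding constants. An estimate that works at every noise level must work at level zero, so it must reproduce any data lying in one of the models, even if these data are noise. Theorems 2.1 and 2.2 show that, up to constants, this is the only loss beyond (1.1), whatever the models are. Proposition 2.3 evaluates the loss in examples. Theorem 2.4 gives a bound for all independent centered errors, with an additional term that depends on $g_0$. Neither estimate requires a finite variance.

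Our criterion is a one-stage form of that of Bunea and Wegkamp. The new ingredients are the penalties and their analysis. Using a residual norm in place of $\sigma$ recalls the square-root lasso of Belloni, Chernozhukov and Wang (2011). The norm we use is the one that governs Rademacher sums, cf. Montgomery-Smith (1990).

Section 2 defines the estimates and states the results, and Section 3 contains the proofs.

## 2. PENALIZED ESTIMATION WITH AN UNKNOWN NOISE LEVEL

**Preliminaries.** We observe
$$Y_i=g_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ are fixed and the $\varepsilon_i$ are independent, integrable and centered. Functions are identified with their vectors of values at the design points. We write
$$\langle a,x\rangle=\frac1n\sum_ia_ix_i,\qquad \|x\|_n=\frac1n\sum_i|x_i|,\qquad d(y,\mathcal F)=\inf_{f\in\mathcal F}\|y-f\|_n .$$
The letter $C$ denotes universal constants.

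Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be a finite or infinite sequence of nonempty subsets of $\mathbb R^n$ with union $\mathcal G$. Put $\mathcal A_k=\{\operatorname{sgn}(f-g):f,g\in\mathcal G_k\}$. We fix numbers $V_k\ge1+\log k$ such that, for independent random signs $s_i$ and all $w\in\mathbb R^n$,

$$\mathbb E\max_{a\in\mathcal A_k}\sum_is_iw_ia_i\le\Big(V_k\sum_iw_i^2\Big)^{1/2}.\tag{2.1}$$

This holds if $V_k\ge2\log|\mathcal A_k|$, where $|\mathcal A_k|$ is the empirical shatter coefficient. By Dudley's entropy bound, it also holds if $V_k$ exceeds a universal multiple of the VC dimension of the sets $\{f>g\}$, $f,g\in\mathcal G_k$.

For $V\ge1$ define the norms
$$K_V(x)=\max\Big\{\langle a,x\rangle:\ \max_i|a_i|\le1,\ \sum_ia_i^2\le V\Big\},$$
$$H_V(x)=\max\Big\{\langle a,x\rangle:\ \max_i|a_i|\le1,\ \sum_i|a_i|\le V\Big\}.$$
For integer $V\le n$, $nH_V(x)$ is the sum of the $V$ largest $|x_i|$. The estimation error will be expressed through
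$$\omega(V)=\frac1n\inf_{\tau>0}\Big\{\tau V+\sum_i\mathbb E\min\big(|\varepsilon_i|,\varepsilon_i^2/\tau\big)\Big\}.$$
Let $\sigma_p=\sigma_p(\varepsilon)=(n^{-1}\sum_i\mathbb E|\varepsilon_i|^p)^{1/p}$. The choice $\tau=\sigma_p(n/V)^{1/p}$ gives

$$\omega(V)\le2\sigma_p(V/n)^{1-1/p},\qquad 1\le p\le2.\tag{2.2}$$

**Model selection.** Fix $A\ge1$. This number governs the leading constant and is unrelated to the noise level.

*Step 1.* For each $k$ compute
$$R_k=\inf_{f\in\mathcal G_k}\Big\{K_{V_k}(Y-f)+\max_{a\in\mathcal A_k}\langle a,Y-f\rangle\Big\},\qquad \operatorname{pen}(k)=6\cdot10^4A\,R_k .$$

*Step 2.* Let $(\hat k,\hat g)$ minimize, over $k$ and $g\in\mathcal G_k$,
$$\operatorname{crit}(k,g)=\sup_m\sup_{f\in\mathcal G_m}\big\{\langle\operatorname{sgn}(f-g),Y-g\rangle-\operatorname{pen}(m)\big\}+\operatorname{pen}(k).$$

If the minimum is not attained, $\hat g$ is a limit point of a minimizing sequence. We assume that it is chosen measurably.

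The first two theorems require one of the following conditions.

- **(S)** Each $\varepsilon_i$ is symmetric.
- **(I)** The $\varepsilon_i$ are identically distributed, and each $\mathcal G_k$ is closed under adding constants.

Let $\zeta_i$ be $\varepsilon_i$ minus a median of $\varepsilon_i$. We take the median $0$ under (S) and a common median under (I). The centered part of the noise above level $\tau\ge0$ is
$$\varepsilon[\tau]=\xi[\tau]-\mathbb E\xi[\tau],\qquad \xi_i[\tau]=\zeta_i1\{|\zeta_i|>\tau\}.$$
For $g\in\mathcal G$ and a random error vector $e$, put
$$J_A(g,e)=\mathbb E\|e\|_n-A\,\mathbb E\,d(g+e,\mathcal G).$$
This is positive only if the models fit $g+e$ with an error smaller than a fraction $1/A$ of the noise.

**Theorem 2.1.** *Under (S) or (I), for all $g_0$, $k$ and $g\in\mathcal G_k$,*
$$\mathbb E\|\hat g-g_0\|_n\le CA\|g-g_0\|_n+CA^2\omega(V_k)+4\sup_{\tau\ge0}J_A(g,\varepsilon[\tau])_+ .$$

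To see that the last term is the right one, fix $2\le q<\infty$. Let $\mathcal E$ be one of three classes of errors with $\sigma_q<\infty$: all independent symmetric errors, all i.i.d. symmetric errors, or all i.i.d. centered errors. In the third case assume that the models are closed under adding constants. Define
$$\Pi_k(A)=\sup\big\{J_A(g,e)_+/\sigma_q(e):\ g\in\mathcal G_k,\ e\in\mathcal E,\ \sigma_q(e)>0\big\}.$$

**Theorem 2.2.** *(a) Let $u_k<\infty$. If some estimate $T$ satisfies*
$$\mathbb E\|T(Y)-g_0\|_n\le\inf_k\{A\,d(g_0,\mathcal G_k)+\sigma_q u_k\}$$
*for all $g_0\in\mathbb R^n$ and $\varepsilon\in\mathcal E$, then $u_k\ge\Pi_k(A)$ for every $k$.*

*(b) For all $g_0\in\mathbb R^n$ and $\varepsilon\in\mathcal E$,*
$$\mathbb E\|\hat g-g_0\|_n\le\inf_k\Big\{CA\,d(g_0,\mathcal G_k)+CA^2\sigma_q\sqrt{V_k/n}+24\,\sigma_q\Pi_k(A)\Big\}.$$

Thus $\Pi_k$ is the price of not knowing the noise level. It can be evaluated in several cases.

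**Proposition 2.3.** *(a) If the sequence ends with $\mathcal G_M$, then $\Pi_k(8)\le16(V_M/n)^{1-1/q}$.*

*(b) Let $s$ be an integer with $A\le s\le n$. Suppose that, for some $g\in\mathcal G_1$ and $h>0$, the closure of $\mathcal G$ contains $g+x$ for all $x\in\{-h,0,h\}^n$ with at most $s$ nonzero entries. Then $\Pi_k(A)\ge\frac12\big(s/(2n)\big)^{1-1/q}$ for all $k$.*

*(c) If $\mathcal E$ is one of the two i.i.d. classes and the sequence ends with a convex $\mathcal G_M$ with $V_M\le n/4$, then $\Pi_k(8)=0$.*

*(d) Let $\mathcal G$ be a linear space and $\kappa\ge1$. Suppose the indices can be split into $I_1,I_2$ so that $\sum_{I_1}|f_i|$ and $\sum_{I_2}|f_i|$ are within a factor $\kappa$ of each other for every $f\in\mathcal G$. Then $\Pi_k(2\kappa)=0$.*

**Remark.** By (c), inequality (1.1) is attainable without $\sigma$ under any i.i.d. centered errors and any design, for nested linear models that contain the constants and have dimension at most $cn$, with $c>0$ universal. By (d) with $\kappa=2$, it is attainable under arbitrary heteroscedastic symmetric errors for nested histograms with at least two design points in every cell.

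**Remark.** Take symmetric errors and $q=2$. Let $\mathcal G_k$, $k\le M$, consist of the vectors with at most $k$ nonzero entries, so that $V_k=2k$ is admissible. For $8\le A\le M\le n$, (a) and (b) give $\Pi_k(A)\asymp\sqrt{M/n}$ for every $k$. Selection then gains nothing over the largest model.

Part (b) also applies to the sigmoidal networks considered by Bunea and Wegkamp, if the design points are distinct. Two steep units approximate the indicator of one design point, and $h$ can be taken small enough to meet the constraint on the weights. Allowing $2s$ units, $A\le s\le n$, therefore forces $u_1\ge\sqrt{s/(8n)}$.

**Remark.** By (a) and (b), the worst price over all sequences with $V_M\le V\le n$ is $O(n^{-1/2})$, for fixed $A\ge8$ and symmetric errors, exactly when $V=O(n^{(q-2)/(2q-2)})$. When the noise is measured by its fourth moment, the threshold is $n^{1/3}$.

**Arbitrary centered errors.** When $\Pi_k$ is large, one may prefer to give up exactness on noiseless data. Keep Step 2 and use instead

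$$\operatorname{pen}(k)=1600\{\rho_k+H_{V_k}(Y)\},\qquad \rho_k=\inf_{f\in\mathcal G_k}K_{V_k}(Y-f).\tag{2.3}$$

Call the resulting estimate $\tilde g$.

**Theorem 2.4.** *(a) For all independent centered errors, all $g_0$, $k$ and $g\in\mathcal G_k$,*
$$\mathbb E\|\tilde g-g_0\|_n\le3\|g-g_0\|_n+C\big\{K_{V_k}(g-g_0)+\omega(V_k)+H_{V_k}(g_0)\big\}.$$
*In particular, for every $p\in[1,2]$,*
$$\mathbb E\|\tilde g-g_0\|_n\le C\inf_k\Big\{d(g_0,\mathcal G_k)+\sigma_p\Big(\frac{V_k}n\Big)^{1-1/p}+\|g_0\|_\infty\frac{V_k}n\Big\}.$$

*(b) Let $32A^2\le s\le n$. Take $\mathcal G_1=\{0\}$ with $V_1=1$, and let $\mathcal G_2$ be the vectors with at most $s$ nonzero entries, with $V_2=2s$. If an estimate has risk at most*
$$\min_{k=1,2}\big\{A\,d(g_0,\mathcal G_k)+A\sigma_2\sqrt{V_k/n}+\gamma\|g_0\|_\infty V_k/n\big\}$$
*for all $g_0$ and all i.i.d. symmetric errors, then $\gamma\ge1/8$.*

**Remark.** The estimate $\tilde g$ uses no knowledge of $p$, $\sigma_p$ or $\|g_0\|_\infty$, and the models may be unbounded or saturated. The term $K_{V_k}(g-g_0)$ is at most $\sqrt{V_k/n}$ times the empirical $L^2$ distance between $g$ and $g_0$.

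**Remark.** The numerical constants are those of the proofs and are too large for practical use. We do not address computation. For errors that are both asymmetric and heteroscedastic, Theorem 2.4 applies, but we do not know the exact price.

## 3. PROOFS

In this section we drop the common factor $1/n$ from $\langle\cdot,\cdot\rangle$, $d$, $K_V$, $H_V$, $\omega$, $J_A$ and the penalties. We write $|\cdot|_p$ for the usual norms on $\mathbb R^n$, and primes denote independent copies. Put
$$\Omega_m(x)=\max_{a\in\mathcal A_m}\langle a,x\rangle,\qquad \nu_m=K_{V_m}+\Omega_m .$$
Both are seminorms, and $R_m=\inf_{f\in\mathcal G_m}\nu_m(Y-f)\ge\rho_m$. For $L\ge1$,
$$H_V(x)\le K_V(x)\le\min(|x|_1,\sqrt V|x|_2),\qquad K_{LV}\le\sqrt L\,K_V,\qquad H_{LV}\le LH_V.$$

We use the Efron–Stein inequality and two standard tail bounds, cf. Boucheron, Lugosi and Massart (2013). By (2.1) and the bounded differences inequality, for fixed $w$,

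$$\mathbb P\big\{\Omega_m\big((s_iw_i)_i\big)>5\sqrt{V_m}\,|w|_2\big\}\le e^{-8V_m}.\tag{3.1}$$

If $S$ is a sum of independent $[0,1]$-valued variables, then

$$\mathbb P\{S>2D\}\le e^{-D/3}\ \text{ if }\mathbb ES\le D,\qquad \mathbb P\{S<D/2\}\le e^{-D/8}\ \text{ if }\mathbb ES=D.\tag{3.2}$$

We also have

$$\mathbb EK_V(\varepsilon)\le\omega(V),\qquad \mathbb E\Omega_k(\varepsilon)\le2\omega(V_k).\tag{3.3}$$

The first bound follows from $ax\le\tau a^2+\min(|x|,x^2/\tau)$ for $|a|\le1$. For the second, symmetrize, bound the coordinates exceeding $\tau$ by their absolute values, and apply (2.1) to the others.

Let $v=\omega(1)$. We may assume $v>0$, since otherwise $\varepsilon=0$ and the upper bounds follow from Lemma 3.1 alone. The sum in the definition of $\omega$ is continuous and nonincreasing in $\tau$, so

$$\sum_i\mathbb E\min(|\varepsilon_i|,\varepsilon_i^2/v)\le v.\tag{3.4}$$

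**Lemma 3.1.** *For any nonnegative, possibly random, penalties and any $g\in\mathcal G_k$, the estimate of Step 2 satisfies*
$$|\hat g-g_0|_1\le3|g-g_0|_1+4\operatorname{pen}(k)+2\Delta_k,\qquad \Delta_k=\sup_{m\ge k}\big(\Omega_m(\varepsilon)-\operatorname{pen}(m)\big)_+ .$$

*Proof.* For $f\in\mathcal G_m$ and $a=\operatorname{sgn}(f-g)$,
$$\operatorname{crit}(k,g)+\operatorname{crit}(m,f)\ge\langle a,Y-g\rangle-\langle a,Y-f\rangle=|f-g|_1 .$$
Hence minimizing sequences are bounded and $|\hat g-g|_1\le2\operatorname{crit}(k,g)$. Since the models are nested,
$$\operatorname{crit}(k,g)\le|g-g_0|_1+\operatorname{pen}(k)+\max\{\Omega_k(\varepsilon),\Delta_k\}.$$
Finally, $\Omega_k(\varepsilon)\le\operatorname{pen}(k)+\Delta_k$. $\square$

**Lemma 3.2.** *If events $F_m$ satisfy $\mathbb P(F_m)\le10e^{-4V_m}$, then $\mathbb E\sup_m\Omega_m(\varepsilon)1_{F_m}\le Cv$.*

*Proof.* Let $\varepsilon_i^\circ$ be $\varepsilon_i1\{|\varepsilon_i|\le v\}$ minus its mean. By (3.4), $\mathbb E|\varepsilon-\varepsilon^\circ|_1\le2v$ and $\mathbb E|\varepsilon^\circ|_2^2\le v^2$. Symmetrization and (2.1) bound the mean of $\Omega_m(\varepsilon^\circ)$ by $2v\sqrt{V_m}$, and the Efron–Stein inequality bounds its variance by $v^2$. By Cauchy–Schwarz, the expectation in the lemma is at most
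$$2v+Cv\sum_m\sqrt{V_m}\,e^{-2V_m}.$$
The sum is bounded because $V_m\ge1+\log m$. $\square$

Let $\delta=\varepsilon-\varepsilon'$ and
$$\phi(\tau)=\sum_i\mathbb E\min(\delta_i^2/\tau^2,1),\qquad \tau_m=\inf\{\tau>0:\phi(\tau)\le200V_m\}.$$
For $\tau=0$, read $\min(x^2/\tau^2,1)$ as $1\{x\ne0\}$. Then $\phi(\tau_m)\le200V_m$, with equality if $\tau_m>0$. The next lemma says that $\mathcal G_m$ cannot absorb the noise below the level $\tau_m$.

**Lemma 3.3.** $\mathbb P\{\rho_m<\tau_mV_m\}\le2e^{-4V_m}$.

*Proof.* Drop the index $m$ from $\tau_m$ and $V_m$, and assume $\tau>0$. Write $\delta_i=s_i|\delta_i|$ with random signs independent of the absolute values. By (3.2), $\sum_i\min(\delta_i^2/\tau^2,1)\ge100V$ except with probability $e^{-25V}$. In that case choose weights, depending only on the absolute values, with
$$0\le w_i\le\min(|\delta_i|/\tau,1),\qquad \sum_iw_i^2=100V.$$
By (3.1), except with conditional probability $e^{-8V}$, we have $\sum_iw_i^2s_ia_i\le50V$ for all $a\in\mathcal A_m$.

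Let $f,\bar f\in\mathcal G_m$, $h=f-\bar f$ and $a=\operatorname{sgn}h$. Then $|\delta_i-h_i|\ge|\delta_i|(1-s_ia_i)/2$, so outside the two exceptional events
$$10K_V(\delta-h)\ge\sum_iw_i|\delta_i-h_i|\ge\frac\tau2\sum_iw_i^2(1-s_ia_i)\ge25\tau V .$$
Since $\delta-h=(Y-f)-(Y'-\bar f)$, this gives $\rho_m+\rho_m'\ge2.5\,\tau V$. The variables $\rho_m$ and $\rho_m'$ are independent and identically distributed. Hence $\mathbb P\{\rho_m<\tau V\}^2\le2e^{-8V}$. $\square$

Since $0$ is a median of $\zeta_i'$ and $\delta_i=\zeta_i-\zeta_i'$,

$$\mathbb P\{|\delta_i|\ge|\zeta_i|\mid\varepsilon_i\}\ge1/2.\tag{3.5}$$

We now show that $R_m$ can be small only if the noise above $\tau_m$ is interpolated.

**Lemma 3.4.** *Assume (S) or (I) and let $g\in\mathcal G_m$. Except with probability $10e^{-4V_m}$,*
$$\Omega_m(\varepsilon)\le|\varepsilon[\tau_m]|_1+480R_m,\qquad d(g+\varepsilon[\tau_m],\mathcal G)\le60\big(481R_m+2|g-g_0|_1\big).$$

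*Proof.* Again write $\tau,V$ for $\tau_m,V_m$. Let $I=\{i:|\zeta_i|>\tau\}$ and $\eta=\zeta-\xi[\tau]$, and note that
$$\bar\eta:=\eta-\mathbb E\eta=\varepsilon-\varepsilon[\tau].$$
By (3.5), $\sum_i\mathbb E\min(\zeta_i^2/\tau^2,1)\le400V$. By (3.2), except with probability $e^{-8V}$,

$$|I|\le900V,\qquad |\eta|_2\le30\tau\sqrt V.\tag{3.6}$$

The vector $\eta-\eta'$ has independent symmetric coordinates. From (3.1), (3.6) and (2.1),
$$\mathbb P\{\nu_m(\eta-\eta')>360\tau V\}\le3e^{-8V},$$
$$\mathbb E\nu_m(\bar\eta)\le\mathbb E\nu_m(\eta-\eta')\le2\sqrt V\,\mathbb E|\eta-\eta'|_2\le60\tau V.$$
By Markov's inequality, $\nu_m(\bar\eta')\le120\tau V$ with probability at least $1/2$. Independence then yields $\mathbb P\{\nu_m(\bar\eta)>480\tau V\}\le6e^{-8V}$. Combining this with Lemma 3.3, both (3.6) and $\nu_m(\bar\eta)\le480R_m$ hold except with probability $10e^{-4V}$. The first assertion follows.

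For $f\in\mathcal G_m$ put $x=g+\varepsilon[\tau]-f$. The vector $g^*=g-\mathbb E\xi[\tau]$ belongs to $\mathcal G_m$, because $\mathbb E\xi[\tau]$ is zero under (S) and constant under (I). Outside $I$ we have $x=g^*-f$. Therefore
$$|x|_1\le\langle\operatorname{sgn}(g^*-f),x\rangle+2\sum_{i\in I}|x_i|\le\Omega_m(x)+2K_{900V}(x)\le60\,\nu_m(x).$$
Moreover $x=(Y-f)-\bar\eta+(g-g_0)$, so
$$\nu_m(x)\le\nu_m(Y-f)+480R_m+2|g-g_0|_1.$$
Take the infimum over $f$. $\square$

**Lemma 3.5.** *With $J^*=\sup_{\tau\ge0}J_A(g,\varepsilon[\tau])_+$,*
$$\mathbb E\sup_m\big(|\varepsilon[\tau_m]|_1-2A\,d(g+\varepsilon[\tau_m],\mathcal G)\big)_+\le2J^*+CA^2v.$$

*Proof.* Let $t(\tau)=\mathbb E|\xi[\tau]|_1$. Since $0$ is a median of each $\xi_i[\tau]$, we have $t(\tau)\le\mathbb E|\varepsilon[\tau]|_1$. Put $t_j=Av\,(1+1/(12A))^j$ for $j\ge0$. By monotone convergence, the indices with $t(\tau_m)<t_0$ contribute at most $2t_0$.

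Group the other thresholds into the sets $\mathcal T_j=\{\tau_m:t_j\le t(\tau_m)<t_{j+1}\}$. For a nonempty $\mathcal T_j$, fix $\tau^*\in\mathcal T_j$. Let $U_j$ be the union of the intervals $(\tau,\bar\tau]$ with $\tau,\bar\tau\in\mathcal T_j$, and set
$$Q_j=\sum_i|\zeta_i|1\{|\zeta_i|\in U_j\}.$$
Then $\mathbb EQ_j\le t_{j+1}-t_j=t_j/(12A)$, and $|\varepsilon[\tau]-\varepsilon[\tau^*]|_1\le Q_j+\mathbb EQ_j$ for $\tau\in\mathcal T_j$. On $\mathcal T_j$ the expression inside the positive part is therefore at most
$$X_j=|\varepsilon[\tau^*]|_1-2A\,d(g+\varepsilon[\tau^*],\mathcal G)+3A(Q_j+\mathbb EQ_j),$$
and
$$\mathbb EX_j\le2J^*-\mathbb E|\varepsilon[\tau^*]|_1+t_j/2\le2J^*-t_j/2.$$

View $X_j$ as a function of $\zeta$, with all expectations held fixed. Replacing $\zeta_i$ by $0$ changes it by at most $6A|\zeta_i|$. The function $\psi(x)=\min(|x|,x^2/v)$ increases with $|x|$ and satisfies $\psi(2x)\le4\psi(x)$. Thus (3.5) gives
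$$\mathbb E\psi(\zeta_i)\le2\,\mathbb E\psi(\delta_i)\le16\,\mathbb E\psi(\varepsilon_i).$$
With $\tilde\zeta=\zeta-\xi[v]$, (3.4) now yields $\mathbb E|\xi[v]|_1\le16v$ and $\mathbb E|\tilde\zeta|_2^2\le16v^2$.

Let $\tilde X_j=X_j(\tilde\zeta)$. Then $|X_j-\tilde X_j|\le6A|\xi[v]|_1$, and $\operatorname{Var}\tilde X_j\le CA^2v^2$ by the Efron–Stein inequality. Using $(x-c)_+\le x^2/(4c)$, we obtain
$$\mathbb E\sup_j(X_j)_+\le2J^*+CAv+\sum_j\mathbb E\big(\tilde X_j-\mathbb E\tilde X_j-t_j/2\big)_+\le2J^*+CAv+CA^2v^2\sum_jt_j^{-1}.$$
The last sum is at most $13/v$. $\square$

*Proof of Theorem 2.1.* Let $b=|g-g_0|_1$. For $m\ge k$, outside the exceptional event of Lemma 3.4,
$$\Omega_m(\varepsilon)-\operatorname{pen}(m)\le|\varepsilon[\tau_m]|_1-2A\,d(g+\varepsilon[\tau_m],\mathcal G)+240Ab,$$
because $6\cdot10^4A\ge480+120\cdot481A$. Lemmas 3.2 and 3.5 give
$$\mathbb E\Delta_k\le2J^*+240Ab+CA^2v.$$
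By (3.3), $\mathbb ER_k\le\mathbb E\nu_k(Y-g)\le2b+3\omega(V_k)$. Since $v\le\omega(V_k)$, Lemma 3.1 completes the proof. $\square$

*Proof of Theorem 2.2.* (a) The zero error vector belongs to $\mathcal E$. Hence $\mathbb E|T(y)-y|_1\le A\,d(y,\mathcal G)$ for every fixed $y$, the expectation being over any randomization in $T$. For $g\in\mathcal G_k$ and $e\in\mathcal E$, the triangle inequality gives
$$J_A(g,e)\le\mathbb E|T(g+e)-g|_1\le n\,\sigma_q(e)u_k .$$

(b) We have $\varepsilon[\tau]\in\mathcal E$. A median of $\varepsilon_i$ is at most $2(\mathbb E|\varepsilon_i|^q)^{1/q}$ in absolute value, so $\sigma_q(\varepsilon[\tau])\le6\sigma_q(\varepsilon)$. Apply Theorem 2.1 and (2.2) with $p=2$. $\square$

*Proof of Proposition 2.3.* Let $e\in\mathcal E$ and $z=e-e'$, so that $\mathbb E|z|_1\ge\mathbb E|e|_1$. If $\mathcal G=\mathcal G_M$, then

$$2\,\mathbb Ed(g+e,\mathcal G)\ge\mathbb Ed(z,\mathcal G-\mathcal G),\qquad d(x,\mathcal G-\mathcal G)\ge\tfrac12\big(|x|_1-\Omega_M(x)\big).\tag{3.7}$$

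The second inequality is the sign comparison used in Lemma 3.3.

(a) Write $V=V_M$. At most $4V$ coordinates of $z$ exceed $|z|_1/(4V)$ in absolute value, and the others have Euclidean norm at most $|z|_1/(2\sqrt V)$. Applying (2.1) conditionally on the absolute values,
$$\mathbb E\Omega_M(z)\le\mathbb EH_{4V}(z)+\tfrac12\mathbb E|z|_1.$$
By (3.7), $8\,\mathbb Ed(g+e,\mathcal G)\ge\mathbb E|e|_1-16\,\mathbb EH_V(e)$. Hölder's inequality gives $H_V(e)\le V^{1-1/q}|e|_q$.

(b) Let the $e_i$ be i.i.d., equal to $h$ and to $-h$ with probability $s/(4n)$ each, and zero otherwise. The number $N$ of nonzero entries has mean $s/2$ and variance at most $s/2$. Hence

$$\mathbb E|e|_1=hs/2,\qquad \mathbb Ed(g+e,\mathcal G)\le h\,\mathbb E(N-s)_+\le h/4.\tag{3.8}$$

Thus $J_A(g,e)\ge hs/4$, while $\sigma_q(e)=h\,(s/(2n))^{1/q}$.

(c) Let $\mu=\mathbb E|z_1|$ and write $z_i=s_i|z_i|$. The set $\mathcal G-\mathcal G$ is convex. Jensen's inequality given the signs, followed by (3.7) and (2.1), yields
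$$\mathbb Ed(z,\mathcal G-\mathcal G)\ge\mathbb Ed\big((\mu s_i)_i,\mathcal G-\mathcal G\big)\ge\frac\mu2\big(n-\sqrt{nV_M}\big)\ge\frac{\mu n}4 .$$
Therefore $8\,\mathbb Ed(g+e,\mathcal G)\ge\mathbb E|e|_1$.

(d) For $f\in\mathcal G$ and $j=1,2$,
$$|e1_{I_j}-f|_1\ge\sum_{i\in I_j}\big(|e_i-f_i|+|f_i|/\kappa\big)\ge|e1_{I_j}|_1/\kappa.$$
By Jensen's inequality, $\mathbb Ed(g+e,\mathcal G)\ge\mathbb Ed(e1_{I_j},\mathcal G)$. Average over $j$. $\square$

*Proof of Theorem 2.4.* (a) For a vector $X$ with independent integrable coordinates, let $N_X(t)=\#\{i:|X_i|>t\}$, $\mu_X(t)=\mathbb EN_X(t)$ and
$$Z(X)=\int_0^\infty\big(|N_X(t)-\mu_X(t)|-\mu_X(t)/2\big)_+\,dt .$$
Since $\operatorname{Var}N_X(t)\le\mu_X(t)$, the integrand has mean at most
$$2\min(\mu_X(t),1)\le4\big(1-e^{-\mu_X(t)}\big)\le4\,\mathbb P\{|X|_\infty>t\}.$$
Hence $\mathbb EZ(X)\le4\,\mathbb E|X|_\infty$. As $\mathbb E|\varepsilon|_\infty\le\mathbb EK_1(\varepsilon)\le v$, we get $\mathbb EZ(\delta)\le8v$ and $\mathbb EZ(Y)\le4(|g_0|_\infty+v)$.

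Let $B_m=\int_{\tau_m}^\infty\mu_\delta(t)\,dt$. Split $\delta$ into its version clipped at $\pm\tau_m$ and the excess. The excess has $\ell_1$ norm
$$\int_{\tau_m}^\infty N_\delta(t)\,dt\le2B_m+Z(\delta).$$
By (3.2) and (3.1), except with probability $2e^{-8V_m}$, the clipped vector has Euclidean norm at most $20\tau_m\sqrt{V_m}$ and its $\Omega_m$-seminorm is at most $100\tau_mV_m$. On the exceptional events use $\Omega_m(\delta)\le\Omega_m(\varepsilon)+\Omega_m(\varepsilon')$ and Lemma 3.2. This proves

$$\mathbb E\sup_m\big(\Omega_m(\varepsilon)-2B_m-100\tau_mV_m\big)_+\le Cv,\tag{3.9}$$

first with $\delta$ in place of $\varepsilon$, and then as stated by Jensen's inequality.

For $t\ge\tau_m$ we have $\mu_\delta(t)\le200V_m$. Also $\mu_\delta(t)\le2\mu_Y(t/2)$, because $\delta=Y-Y'$. Using $H_V(Y)=\int_0^\infty\min(V,N_Y(t))\,dt$, we find
$$B_m\le400\int_0^\infty\min(V_m,\mu_Y(t))\,dt\le800\big\{H_{V_m}(Y)+Z(Y)\big\}.$$
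Whenever $\rho_m\ge\tau_mV_m$, the penalty (2.3) therefore satisfies
$$2B_m+100\tau_mV_m\le\operatorname{pen}(m)+1600Z(Y).$$
By (3.9) and Lemmas 3.2 and 3.3,
$$\mathbb E\Delta_k\le C(v+|g_0|_\infty)\le C\{\omega(V_k)+H_{V_k}(g_0)\}.$$
By (3.3),
$$\mathbb E\operatorname{pen}(k)\le1600\big\{K_{V_k}(g-g_0)+H_{V_k}(g_0)+2\omega(V_k)\big\}.$$
Lemma 3.1 gives the first assertion, and (2.2) gives the second.

(b) Let $T$ be the estimate and take $e$ as in (3.8). Apply the assumed bound to the regression function $0$ with errors $e$, and to the regression function $e$ with no errors. This gives
$$\frac{hs}2\le\mathbb E|T(e)|_1+\mathbb E|T(e)-e|_1\le Ah\sqrt{s/2}+\frac{Ah}4+2\gamma hs\le\frac{hs}4+2\gamma hs,$$
so $\gamma\ge1/8$. $\square$

**Remark.** The definition of $\tau_m$ and the Cauchy–Schwarz inequality give $2B_m+100\tau_mV_m\le50\sigma_2\sqrt{nV_m}$. If $\sigma_2$ is known, the right side can serve as the penalty. Then (3.9) and Lemma 3.1 yield (1.1) for all independent centered errors of finite variance, with the factor 3 on the approximation term. The term $\Pi_k$ is thus due entirely to the noise level being unknown.
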